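Claude

*Autonomous unpublished manuscript*

UDC 519.3

MATHEMATICS

# ON A SHORT PROOF OF VAINBERG'S THEOREMS ON MINIMIZING THE HAMMERSTEIN RESIDUAL

**Abstract.** Let $E$ be a real Banach space, let $B:E^*\to E$ be bounded, linear, symmetric and nonnegative, and let $F:E\to E^*$ be hemicontinuous with $-F$ monotone. We give a short proof of Vainberg's theorem that the minimization of $\|x-BF(x)\|$ is well posed. The solution is obtained by separating one convex set from a point, with no factorization of $B$ and no existence theorem for monotone operators. The companion theorem, in which $B$ has a spectral gap to the right of zero and $F$ is sufficiently strongly monotone, follows by a substitution.

We use the following notion of A. N. Tikhonov $(^{1})$.

**Definition.** A minimization problem on a Banach space is *well posed* if the functional attains its infimum at exactly one point and all minimizing sequences tend to that point in norm.

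M. M. Vainberg announced conditions under which the functional $\|x-BF(x)\|$ has this property ($(^{2})$, Theorems 1 and 2). Here both theorems are proved, including their extension to hemicontinuous $F$. For continuous $F$, the first requires only the Hahn–Banach theorem and the Cauchy–Schwarz inequality. Theorems 4–9 of $(^{2})$ concern other functionals and are not considered.

**1.** Let $E$ be a real Banach space, not necessarily reflexive, and write $(v,x)$ for the value of $v\in E^*$ at $x\in E$. Throughout, $B:E^*\to E$ is a bounded linear operator, and $F:E\to E^*$ is *hemicontinuous*, i.e. $(F(x+sh),z)\to(F(x),z)$ as $s\downarrow0$ for all $x,h,z\in E$. Put

$$f(x)=\|x-BF(x)\|,\qquad x\in E.$$

The setting of $(^{2})$ includes two further conditions.

I. There is a real Hilbert space $H$ with continuous inclusions $E\subset H\subset E^*$, the second of them dense, and $(v,x)$ is the scalar product of $H$ whenever $v\in H$, $x\in E$.

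II. The restriction $B_H$ of $B$ to $H$ is self-adjoint in $H$.

If $B_H$ is also positive, then

$$(v,Bw)=(w,Bv),\qquad (w,Bw)\ge0,\qquad v,w\in E^*. \tag{1}$$

Indeed, these relations hold on $H$ and extend to $E^*$ by continuity. In the first theorem we assume only (1), and $H$ plays no part.

**Theorem 1.** *Suppose that $B$ satisfies (1) and that the hemicontinuous operator $F$ satisfies*

$$(F(x)-F(y),\,x-y)\le0,\qquad x,y\in E. \tag{2}$$

*Then the equation $x=BF(x)$ has exactly one solution, and the problem of minimizing $f$ on $E$ is well posed.*

Under condition I, minimizing sequences therefore converge in $H$ as well.

**Theorem 2.** *Suppose that I and II hold, that the spectrum of $B_H$ does not meet the interval $(0,1/\lambda)$, where $\lambda>0$, and that for some $\mu>\lambda$ the hemicontinuous operator $F$ satisfies*

$$(F(x)-F(y),\,x-y)\ge\mu\|x-y\|_H^2,\qquad x,y\in E. \tag{3}$$

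*Then the conclusions of Theorem 1 hold.*

For a quasi-negative operator with largest characteristic number $\lambda$, the least positive point of the spectrum is $1/\lambda$. Thus Theorem 2 of $(^{2})$ is contained in the case $\mu=2\lambda$. The choice of norm in (3) is discussed in Section 4.

The note $(^{2})$ prints no proofs. The usual route to solvability, as in F. E. Browder and C. P. Gupta $(^{3})$, is to factor the linear operator through a Hilbert space, transfer the equation to that space, and apply the surjectivity theorem of G. J. Minty and Browder $(^{4,5})$. The shortest proof of Minty's theorem known to us is that of S. Simons and C. Zălinescu $(^{6})$, who minimize a coercive convex functional built from the Fitzpatrick function. For reflexive spaces see also P. Hess $(^{7})$, and Simons $(^{8})$, who derives abstract Hammerstein theorems from the Attouch–Brezis duality theorem.

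Our argument is closest to $(^{6,8})$, and the idea of replacing a monotone graph by a convex object comes from that line of work. The averaging identity (4) is standard (see $(^{9})$), as is inequality (6) (cf. $(^{7})$), and the limit along a ray is Minty's device. What we add is the choice of the set $K$ below, which lies in $E\times\mathbb R$. The functional separating it from the origin is itself the value of $F$ at the solution. This removes the factorization, the surjectivity theorem and the auxiliary minimization, and no compactness or reflexivity enters.

**2. Proof of Theorem 1 for continuous $F$.**

*Existence.* Let $K\subset E\times\mathbb R$ be the convex hull of the points

$$\bigl[\,y+BF(y)-2Bw,\ t\,\bigr],\qquad y\in E,\quad w\in E^*,\quad t>(w,Bw)-(F(y),y).$$

The origin does not belong to $K$. To see this, take a convex combination of such points, with data $y_i,w_i,t_i$ and weights $\alpha_i$. Put $v_i=F(y_i)$ and denote weighted means by bars. The identity

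$$\sum_i\alpha_i(v_i,y_i)-(\bar v,\bar y)=\frac12\sum_{i,j}\alpha_i\alpha_j(v_i-v_j,\,y_i-y_j) \tag{4}$$

and (2) give $\sum\alpha_i(v_i,y_i)\le(\bar v,\bar y)$. The same identity for the pairs $w_i,Bw_i$ gives $\sum\alpha_i(w_i,Bw_i)\ge(\bar w,B\bar w)$. If the first coordinate of the combination is zero, then $\bar y=B(2\bar w-\bar v)$, and by (1) the second coordinate is

$$\bar t>(\bar w,B\bar w)-(\bar v,\bar y)=(\bar w-\bar v,\,B(\bar w-\bar v))\ge0.$$

On the other hand, for $w=\frac12F(y)$ the first coordinate of a generating point is $y$. Since $F$ is bounded near zero, it follows that $[0,T]$ is an interior point of $K$ for large $T>0$.

By the Hahn–Banach theorem, a convex set which has interior points and omits the origin admits a continuous linear functional that is nonnegative on the set and positive on its interior. Write this functional as $[z,t]\mapsto(v,z)+\tau t$, with $v\in E^*$. Its value at the point $[0,T]$ shows that $\tau>0$, so we may take $\tau=1$. Then

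$$(v,\,y+BF(y)-2Bw)+(w,Bw)-(F(y),y)\ge0,\qquad y\in E,\ w\in E^*.$$

Choose $w=v$. By the symmetry of $B$, the left side factors:

$$(v-F(y),\,y-Bv)\ge0,\qquad y\in E. \tag{5}$$

Put $x_0=Bv$, take $y=x_0+sh$ in (5), divide by $s$, and let $s\downarrow0$. We obtain $(v-F(x_0),h)\ge0$ for every $h\in E$. Hence $v=F(x_0)$, so that $x_0=BF(x_0)$ and $\min f=0$.

*Uniqueness and convergence.* The Cauchy–Schwarz inequality for the form (1) gives $(u,Bw)^2\le\|B\|\,\|u\|^2(w,Bw)$ for $u,w\in E^*$. Taking the supremum over $\|u\|\le1$, we have

$$\|Bw\|^2\le\|B\|\,(w,Bw). \tag{6}$$

For $x\in E$ put

$$r=x-BF(x),\qquad g=F(x)-F(x_0),\qquad d=F(x_0+r)-F(x_0).$$

Then $x-(x_0+r)=Bg$, so (2) at the points $x$ and $x_0+r$ reads $(g-d,Bg)\le0$. By (6), $\|Bg\|^2\le\|B\|\,\|d\|\,\|Bg\|$, and therefore

$$\|x-x_0\|\le\|r\|+\|B\|\,\|F(x_0+r)-F(x_0)\|,\qquad \|r\|=f(x). \tag{7}$$

Thus $f(x)=0$ implies $x=x_0$, and $f(x_n)\to0$ implies $x_n\to x_0$. ∎

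**3. Proof of Theorem 1 for hemicontinuous $F$.** More than hemicontinuity was used in only two places: to bound $F$ near zero, and to pass to the limit in (7). The first is covered by the local boundedness of monotone operators $(^{10,11})$, whose familiar proof we include.

**Lemma.** *An operator $F:E\to E^*$ satisfying (2) is bounded in a neighborhood of each point $y\in E$.*

*Proof.* It suffices to show that $v_n=F(y+h_n)$ is bounded whenever $h_n\to0$. For each $z\in E$, (2) gives

$$(v_n,z)\ge(v_n,h_n)-(F(y+z),\,h_n-z)\ge-\|v_n\|\,\|h_n\|-C_z,$$

with $C_z$ independent of $n$. Applying this to $\pm z$, we see that the functionals $v_n/(1+\|v_n\|\,\|h_n\|)$ are pointwise bounded. By the Banach–Steinhaus theorem their norms are at most some $C$. Hence $\|v_n\|\le2C$ as soon as $C\|h_n\|\le\frac12$. ∎

The existence and uniqueness of $x_0$ now follow exactly as in Section 2. For convergence, choose $\rho,M>0$ such that $\|F(x_0+h)-F(x_0)\|\le M$ for $\|h\|\le\rho$. Define $r$ and $g$ as before, suppose that $0<\|r\|\le\rho$, and put

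$$s=\rho/\|r\|\ge1,\qquad d=F(x_0+sr)-F(x_0).$$

Condition (2), for the pair $x,\ x_0+sr$ and for the pair $x,\ x_0$, gives

$$(g-d,\ Bg-(s-1)r)\le0,\qquad (g,\ Bg+r)\le0.$$

Adding $s-1$ times the second inequality to the first, we find

$$s\,(g,Bg)\le(d,\ Bg-(s-1)r)\le M(\|Bg\|+\rho).$$

By (6), $\|Bg\|^2\le c\,(1+\|Bg\|/\rho)$ with $c=M\|B\|\,\|r\|$, whence $\|Bg\|\le c/\rho+\sqrt c$. Consequently,

$$\|x-x_0\|\le\Bigl(1+\frac{M\|B\|}{\rho}\Bigr)f(x)+\sqrt{M\|B\|\,f(x)}\qquad\text{whenever } f(x)\le\rho, \tag{8}$$

the case $f(x)=0$ being covered by uniqueness. Every minimizing sequence therefore converges to $x_0$. ∎

**4. Proof of Theorem 2.** We move a linear term from $F$ to $B$, a classical step for Hammerstein equations (cf. $(^{12})$).

Since $1/\mu$ is not in the spectrum of $B_H$, the operator $R=(I-\mu B_H)^{-1}$ is bounded in $H$. The identity $Rx=x+\mu BRx$ and condition I show that $R$ maps $E$ boundedly into $E$. It is thus an isomorphism of $E$, with inverse $I-\mu B$. Put

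$$B_1=-RB,\qquad F_1(x)=\mu x-F(x).$$

The operator $B_1:E^*\to E$ is bounded, and its restriction to $H$ is $\varphi(B_H)$, where $\varphi(t)=t/(\mu t-1)$. This restriction is self-adjoint and nonnegative, because $\varphi(t)\ge0$ for $t\le0$ and for $t\ge1/\lambda$. Hence $B_1$ satisfies (1). The operator $F_1$ is hemicontinuous and, by (3), satisfies (2). Finally,

$$x-B_1F_1(x)=R\bigl(x-BF(x)\bigr).$$

The functionals $f(x)$ and $\|x-B_1F_1(x)\|$ therefore have the same zeros and tend to zero along the same sequences. It remains to apply Theorem 1 to $B_1$ and $F_1$. ∎

We note that the norm in (3) carries no subscript in $(^{2})$. The application made there to integral equations (condition V) identifies it as the norm of $H$. If the norm of $E$ is used instead, with the constant $2\lambda$, and if $\|x\|_H\le a\|x\|_E$, then (3) holds with $\mu=2\lambda/a^2$, and Theorem 2 applies for $a<\sqrt2$.

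For $a=\sqrt2$ that reading is false. Take $E=H=\mathbb R$, $\|x\|_H=|x|$, $\|x\|_E=|x|/\sqrt2$ and $B=F=I$; then $\lambda=1$ and $f\equiv0$. The same example shows that $\mu>\lambda$ cannot be replaced by $\mu\ge\lambda$ in Theorem 2.

In conclusion, we observe that Section 2 makes no use of completeness. For continuous $F$, Theorem 1 and the estimate (7) hold in every real normed space.
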